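# When memory matters: a sharp condition for the price reached by two-phase Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lambin (2024) computes the price on which two symmetric Q-learners settle when they first experiment at random and then play greedily. His argument relies on a mean-field assumption and leaves out the state of the algorithms. We extend the result to any number of symmetric firms sharing any finite memory. In the mean-field model, barring ties, memory never raises long-run profit and cannot push it below an explicit floor. Lambin's price is reached under every memory if and only if one explicit inequality holds. A weaker inequality, whose threshold is also sharp, suffices for memories of the last $k$ periods. Without it, his conclusion can fail even with one period of memory. For generic parameters, we then remove the mean-field assumption after a long exploration phase in two cases: learning rates that decline during exploration, and a constant learning rate in large markets where firms recall the last $k$ price profiles.

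**Keywords:** algorithmic pricing, Q-learning, bounded memory, tacit collusion.

## 1 Introduction

Pricing algorithms can record what their rivals charged and react to it. Since this is what makes punishment possible, memory is central to the debate on algorithmic collusion. Calvano et al. (2020), henceforth CCDP, simulate Q-learners that remember one period. They find high prices, together with responses to price cuts that look like punishments.

Lambin (2024) proposes another explanation. Algorithms that experiment at the same time overvalue their actions. When the experiments stop, they discard disappointing prices together until they reach one that meets their inflated expectations. His Theorem 1 gives a formula for this price. The theorem is presented for any definition of the state, but its proof follows a single row of the Q-matrix, so it covers stateless algorithms only. It also replaces realized profits by expected profits.

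This paper addresses both restrictions, while keeping symmetric firms and the two-phase exploration policy. Theorem 1 treats every finite memory common to the firms, in the mean-field model and barring ties. It bounds long-run profit on both sides and gives a necessary and sufficient condition for Lambin's formula to hold under all memories.

Theorem 2 concerns firms that keep separate Q-matrices, experiment independently and learn from realized profits. For generic parameters and long exploration, they follow the mean-field price path forever with high probability. This holds for any number of firms if learning rates decline during exploration and all states communicate. It also holds at a constant learning rate if the firms recall the last $k$ price profiles and profit depends continuously on the distribution of prices. In that case, the probability of failure is exponentially small in the number of firms.

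The closest other work is Bertrand et al. (2025), who study a shared Q-matrix in the prisoner's dilemma with one period of memory. Their Assumption 3.1(ii) contains the two-price, one-period case of our condition (4), and their Theorem 3.2 is in substance that case of our Theorem 1(iii). They also allow a small exploration rate, which we do not. Chica et al. (2026) allow many firms and prices, with one period of memory. They give conditions on the learned matrices under which a price is absorbing, and show that these are met with positive probability. We identify the outcome that is reached with probability close to one. Xu and Zhao (2026), without memory, and Liu et al. (2026), with one period of memory in the prisoner's dilemma, ask the different question of which outcomes survive rare but perpetual experiments. Finally, our Lemmas 1 and 2 adapt arguments from real-time dynamic programming (Barto et al., 1995) to initial values that need not be optimistic.

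Section 2 explains why the state cannot be omitted. Section 3 develops the theory, and Section 4 applies it. Section 5 discusses policy and Section 6 concludes.

## 2 The previous theorem reexamined

A stateless algorithm that keeps charging a price learns the value of charging it forever. An algorithm with memory may learn the value of charging it once and then returning to a better price. A poor price can therefore stay in use, because it is credited with the profits that follow it.

For example, let two firms with zero cost sell one unit of a homogeneous good at a price of 4 or 6. The cheaper firm makes the sale, and ties are split. With a discount factor of $1/2$, Lambin's formula selects the price 6, and stateless algorithms do settle there. Now give the algorithms one period of memory and start them from the state $(4,4)$. In the same mean-field model, they end up alternating between 4 and 6 forever, whatever the learning rate. We prove this in Section 4.1.

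The formula therefore needs a condition, which we now derive.

## 3 A theory with memory

### 3.1 Stage game and notations

There are $n\ge2$ symmetric firms and a set $\mathcal P$ of $m\ge2$ prices. The discount factor is $\delta\in[0,1)$. Let $\tilde\pi(p)$ be the expected profit from price $p$ when rivals draw their prices independently and uniformly. As in Lambin (2024), we assume that the prices can be labeled so that $\tilde\pi(a_1)>\dots>\tilde\pi(a_m)$.

Let $r_i$ be the profit of each firm when all charge $a_i$. We assume that the $r_i$ are distinct. Define

$$\theta_i=(1-\delta)\tilde\pi(a_i)+\delta\tilde\pi(a_1),\qquad \theta_{m+1}=-\infty .$$

Let $J$ be the smallest $j$ such that $\max_{i\le j}r_i>\theta_{j+1}$, and let $I=\arg\max_{i\le J}r_i$. Lambin's theorem states that two firms converge to $a_I$.

We need two more quantities, the second of which is defined when $J\ge2$:

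$$L=\min(\theta_I,r_I),\qquad r^-=\max\{r_i:\ i\le J,\ i\ne I\}.$$

The definition of $J$ gives $L>\theta_{J+1}$, and $r_i\le\theta_J$ for all $i<J$. If $I<J$, it follows that $L=r_I$. Whether or not $I<J$, it follows that $r^-\le L$.

Consequently $L=\max_i\min(\theta_i,r_i)$. In particular, $L$ exceeds the static Nash profit whenever $\theta_i$ and $r_i$ both do for some price.

### 3.2 Q-learning with memory

A *memory* is a finite set $S$ of states with a rule $s_{t+1}=F(s_t,x_t)$, where $x_t\in\mathcal P^n$ is the price profile in period $t$. All firms use the same memory. We write $s\cdot a$ for the state that follows $s$ when all firms charge $a$.

A memory has *depth $k$* if the last $k$ profiles determine the state. Depth 0 is the stateless case. Two memories of depth $k$ will be useful:

- Under *$k$-period recall*, the state is the list of the last $k$ profiles. CCDP use $k=1$ in their baseline.
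- The *$k$-counter* has states $0,\dots,k$. It moves from $c$ to $\min(c+1,k)$ when all firms charge $a_I$, and to 0 otherwise.

We multiply Q-values by $1-\delta$, so that they are in units of profit per period. Write $V^t(s)=\max_aQ^t(s,a)$. A firm that charges $a$ and earns $\pi_t$ updates one entry:

$$Q^{t+1}(s_t,a)=(1-\alpha)Q^t(s_t,a)+\alpha\big[(1-\delta)\pi_t+\delta V^t(s_{t+1})\big].\tag{1}$$

The learning rate is $\alpha\in(0,1]$, and we call the bracket the *target*. Updates are convex combinations, so Q-values stay bounded. Set $\rho=1-\alpha(1-\delta)<1$.

Firms draw prices independently and uniformly in periods $-T_1,\dots,-1$. From period 0 on they play greedily. Against uniformly random rivals, and for any memory, the Bellman equation has the unique solution

$$Q(s,a_i)=\theta_i\quad\text{for all }s,i.\tag{2}$$

This is the matrix that Lambin obtains at the end of exploration under his mean-field assumption.

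The *mean-field path* is the greedy play that results when every firm starts period 0 with (2), and all break ties by the same deterministic rule. Along it, firms have identical matrices and charge identical prices. We say that they *settle on* $a$ if they charge $a$ in every period from some date on. Their continuation profit is

$$W_t=(1-\delta)\sum_{j\ge0}\delta^j\pi_{t+j}.$$

### 3.3 The mean-field path: which price is reached

The first lemma gives a floor on valuations that holds in all states at once.

**Lemma 1.** *On the mean-field path:*

*(a) $V^t(s)\ge Q^t(s,a_I)\ge L$ for all $s$ and $t$. No price $a_i$ with $i>J$ is ever greedy in any state.*

*(b) If $L<r_I$, then $I=J$ and $L=\theta_I$. In that case, once $a_I$ is charged in a state, it is charged at every later visit to that state.*

*Proof.* (a) Initially $Q^0(s,a_I)=\theta_I\ge L$. If the bound holds in all states at time $t$, any target for $a_I$ is at least $(1-\delta)r_I+\delta L\ge L$. The bound therefore holds at $t+1$. A price $a_i$ with $i>J$ has value $\theta_i<L$ until it is first charged, so it is never greedy.

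(b) The first claim follows from Section 3.1. When $a_I$ is first charged in state $s$, its entry equals $L$, so the other entries in that row are at most $L$. Every target for $a_I$ is at least $(1-\delta)r_I+\delta L>L$. From then on, its entry exceeds $L$ and the other entries are not updated. ∎

The second lemma shows that valuations along the path become correct. Let $S_\infty$ be the set of states visited infinitely often. Let $A(s)$ be the set of prices charged infinitely often in state $s$. If $a\in A(s)$, then $s\cdot a\in S_\infty$.

**Lemma 2.** *For $s\in S_\infty$, the value $V^t(s)$ has a limit $V(s)$. For every $a_i\in A(s)$,*

$$\lim_t Q^t(s,a_i)=V(s)=(1-\delta)r_i+\delta V(s\cdot a_i).$$

*In particular, $W_t=V(s_t)$ for all large $t$.*

*Proof.* Let $\underline V(s)$ and $\overline V(s)$ be the lower and upper limits of $V^t(s)$. An entry with $a_i\in A(s)$ moves a fraction $\alpha$ toward its target infinitely often. Its limit points therefore lie between $(1-\delta)r_i+\delta\underline V(s\cdot a_i)$ and $(1-\delta)r_i+\delta\overline V(s\cdot a_i)$.

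A row does not change between visits, so $V^t(s)=\max_{a\in A(s)}Q^t(s,a)$ for large $t$. Hence

$$\max_{a_i\in A(s)}\big[(1-\delta)r_i+\delta\underline V(s\cdot a_i)\big]\le\underline V(s)\le\overline V(s)\le\max_{a_i\in A(s)}\big[(1-\delta)r_i+\delta\overline V(s\cdot a_i)\big].$$

The maximum of $\overline V-\underline V$ over $S_\infty$ is thus at most $\delta$ times itself, so it is zero.

Each entry with $a_i\in A(s)$ then converges to $(1-\delta)r_i+\delta V(s\cdot a_i)$. It equals $V^t(s)$ infinitely often, so its limit is also $V(s)$. For large $t$ this gives $V(s_t)=(1-\delta)\pi_t+\delta V(s_{t+1})$. Iterating yields $W_t=V(s_t)$. ∎

If $J=1$, Lemma 1 shows that the firms always charge $a_1=a_I$. The main theorem treats the other cases.

**Theorem 1.** *Assume $J\ge2$ and exclude the tie $r^-=L$. Fix any $\alpha\in(0,1]$ and consider the mean-field path.*

*(i) For every memory and initial state, $\pi_t\le r_I$ for all $t\ge 0$, and $W_t\ge L$ for all large $t$.*

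*(ii) The firms settle on $a_I$ for every memory and initial state if and only if*

$$(1-\delta)r^-+\delta r_I\le L.\tag{3}$$

*If (3) fails, there is a $k$ such that firms using the $k$-counter from state 0 never charge $a_I$ in $k+1$ consecutive periods.*

*(iii) The firms settle on $a_I$ for every memory of depth $k$ and every initial state if*

$$y_k\equiv\frac{r^-+(\delta+\dots+\delta^k)\,r_I}{1+\delta+\dots+\delta^k}<L.\tag{4}$$

*Proof.* Part (i) follows from Lemmas 1(a) and 2.

*Sufficiency in (ii).* Suppose that prices other than $a_I$ are charged in infinitely many periods. In any such period, $W_t\le(1-\delta)r^-+\delta r_I$. If $\delta>0$, the inequality is strict, because another such period follows. If $\delta=0$, then $W_t\le r^-<L$. Under (3), we obtain $W_t<L$ infinitely often in either case, contrary to (i).

*Necessity in (ii).* Suppose that (3) fails. Then $\gamma\equiv r_I-L>0$, so $I=J\ge2$ and $L=\theta_I$. Choose $h\ge1$ such that

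$$(1-\delta)r^-+\delta(r_I-\rho^h\gamma)>L.\tag{5}$$

Use the $k$-counter with $k=2h$, starting from state 0. Let $\tau_c$ be the date of the first visit to state $c$. If $\tau_k=\infty$ there is nothing to prove, so assume that it is finite.

At date $\tau_c$, row $c$ is untouched. The firms charge $a_1\ne a_I$ and the counter returns to 0. Hence, for $c<k$, they charge $a_I$ in each of the states $0,\dots,c$ during $[\tau_c,\tau_{c+1})$.

Put $u_c^t=r_I-Q^t(c,a_I)$. Since $V^t(c+1)\ge Q^t(c+1,a_I)$, an update of entry $(c,a_I)$ with $c<k$ gives

$$u_c^{t+1}\le(1-\alpha)u_c^t+\alpha\delta\,u_{c+1}^t.$$

We claim that

$$u_c^t\le\rho^j\gamma\quad\text{whenever }c+2j\le k\text{ and }t\ge\tau_{c+2j}.\tag{6}$$

For $j=0$ this is Lemma 1(a). Assume (6) for $j$, and let $c+2j+2\le k$. From $\tau_{c+2j+1}$ on, both $u_c^t$ and $u_{c+1}^t$ are at most $\rho^j\gamma$. Every update of $(c,a_I)$ from that date on therefore leaves $u_c\le\rho^{j+1}\gamma$. At least one such update occurs before $\tau_{c+2j+2}$. This proves (6) for $j+1$.

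Taking $c=0$ and $j=h$ gives $V^t(0)\ge r_I-\rho^h\gamma$ for all $t\ge\tau_k$. Let $b<I$ be the index with $r_b=r^-$. Entry $(k,a_b)$ starts at $\theta_b>L$, and by (5) all its targets exceed $L$. It therefore stays above $L$. Entry $(k,a_I)$ equals $L$ until it is used, so it is never used. Thus $a_I$ is never charged $k+1$ times in a row.

*Part (iii).* If $L=r_I$, then (3) holds and (ii) applies. Assume $L<r_I$. By the definition of depth, $k$ consecutive periods at $a_I$ always lead to the same state $s^*$, and $s^*\cdot a_I=s^*$. By Lemma 1(b), firms that charge $a_I$ in $k+1$ consecutive periods charge it forever.

Suppose that they do not settle on $a_I$, so that every run of $a_I$ has length at most $k$. Let $M\le r_I$ be the supremum of $W_t$ over the periods in which another price is charged. If such a period is followed by exactly $j\le k$ periods at $a_I$, then

$$W_t\le(1-\delta)r^-+(\delta-\delta^{j+1})r_I+\delta^{j+1}M\le(1-\delta)r^-+(\delta-\delta^{k+1})r_I+\delta^{k+1}M.$$

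Taking the supremum gives $M\le y_k<L$, contrary to (i). ∎

For $k=0$, condition (4) reads $r^-<L$ and holds automatically. This recovers Lambin's theorem for stateless algorithms. When $r_I\le\theta_I$, condition (3) holds and his formula is valid for all memories. Otherwise, the only possible failure is that less profitable prices keep recurring. By (i), their cost in long-run continuation profit is at most $r_I-\theta_I$.

The threshold in (4) cannot be improved at any depth. The following is proved in Appendix A.

**Proposition 1.** *Fix $k\ge1$, $\alpha,\delta\in(0,1)$ and numbers $r^-<L<r_I$ with $y_k>L$. There is a two-price duopoly with these values of $r^-$, $L$ and $r_I$ whose mean-field path, under the $k$-counter from state 0, does not settle on $a_I$. For $k=1$, the same holds under one-period recall from $(a_1,a_1)$.*

### 3.4 Realized profits: removing the mean-field assumption

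We now let each firm update its own matrix with its realized profit. The firms leave the exploration phase with different matrices, so they need no longer move together. We first show that small differences are harmless.

The *margin* of the mean-field path is the infimum, over $t\ge0$, of the gap between the two largest entries in row $s_t$. A statement holds for *generic parameters* if it holds for all but finitely many $\delta$ and, for each remaining $\delta$, for all but countably many $\alpha$.

**Lemma 3.** *Fix a memory and assume $\tilde\pi(a_i)\ne r_j$ for all $i,j$. For generic parameters, the mean-field path from every initial state has a positive margin.*

*Proof.* For a policy $\sigma:S\to\mathcal P$, let $U_\sigma(s)$ be the continuation profit when all firms follow $\sigma$ from $s$. It is a rational function of $\delta$. At $\delta=0$ it equals $r_j$, where $a_j=\sigma(s)$, while $\theta_i$ equals $\tilde\pi(a_i)$. Hence, outside a finite set of discount factors,

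$$U_\sigma(s)\ne U_{\sigma'}(s)\ \text{ if }\sigma(s)\ne\sigma'(s),\qquad U_\sigma(s)\ne\theta_i\ \text{ for all }\sigma,s,i.\tag{7}$$

Fix such a $\delta$. Given a finite sequence of states, prices and maximizers in (1), each entry $Q^t(s,a_i)$ is a polynomial in $\alpha$ with constant term $\theta_i$. There are countably many such polynomials. Exclude every $\alpha$ at which two of them with different constant terms agree, or at which one of them equals some $U_\sigma(s)$. By (7), this excludes countably many values. For any other $\alpha$, two entries of a row never tie.

By Lemma 2, any policy with $\sigma(s)\in A(s)$ on $S_\infty$ satisfies $U_\sigma=V$ on $S_\infty$. By (7), each $A(s)$ with $s\in S_\infty$ therefore contains a single price. The other entries of row $s$ are eventually constant. They are at most $V(s)$, and they differ from it by the choice of $\alpha$.

The gap in each row of $S_\infty$ thus has a positive limit. Since the gap is also positive at every date, the margin is positive. ∎

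**Lemma 4.** *Suppose that the mean-field path from $s_0$ has margin at least $g>0$. Suppose also that, in period 0, every firm's matrix is within $g/4$ of (2) in all rows that this path visits. Then the firms follow that path forever.*

*Proof.* Suppose that the firms have followed the path until $t$, with errors of at most $g/4$ in these rows. Each firm then has the same unique greedy price as on the mean-field path. Profits and the next state also agree with that path. By (1), the updated entry has an error of at most $(1-\alpha+\alpha\delta)g/4\le g/4$. The claim follows by induction. ∎

By a *large market* we mean a family of games, indexed by $n$, in which a firm charging $p$ earns $\pi(p,\mu)$. Here $\mu$ is the empirical distribution of the $n$ prices, and $\pi$ is continuous in $\mu$ and does not depend on $n$. Examples include linear demand that depends on the average price, and logit demand with market size and the weight of the outside option proportional to $n$.

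In a large market we compute $\theta_i$ from $\tilde\pi(p)=\pi(p,\text{uniform})$. The numbers $\theta_i$ and $r_i$ then do not depend on $n$. The results above use only these numbers, so they still apply.

**Theorem 2.** *Assume $\tilde\pi(a_i)\ne r_j$ for all $i,j$, and let each firm learn from its realized profits. Let $E$ be the event that, in every period $t\ge0$, all firms charge the price of the mean-field path from $s_0$. In each of the following settings, the conclusion holds for generic parameters.*

*(a) Fix $n\ge2$, any initial matrices, and a memory in which every state can be reached from every other. Let the $j$-th update of an entry during exploration use the rate $1/(j+1)$, and let the rate be $\alpha$ from period 0 on. Then $\Pr(E)\to1$ as $T_1\to\infty$.*

*(b) Fix a large market with $k$-period recall, $k\ge0$, and initial matrices bounded uniformly in $n$. Let the learning rate be $\alpha$ in both phases. There are constants $C,c>0$, independent of $n$, such that*

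$$\liminf_{T_1\to\infty}\Pr(E)\ge1-Ce^{-cn}.$$

*Under the assumptions of Theorem 1, on $E$, profits obey the bounds in its part (i). The firms also settle on $a_I$ if (3) holds, or if the memory has depth $k$ and (4) holds.*

*Proof.* (a) During exploration, each firm faces a finite Markov decision problem, because its rivals' draws are independent of the past. Under unending exploration, every state–price pair would almost surely be visited infinitely often.

We use the convergence theorem for Q-learning (Watkins and Dayan, 1992; Tsitsiklis, 1994). It concerns a finite discounted problem with bounded rewards, in which every entry is updated infinitely often at rates that have an infinite sum and a finite sum of squares. It states that the matrix converges almost surely to the solution of the Bellman equation.

All the period-0 matrices therefore converge in probability to (2) as $T_1\to\infty$. Apply Lemma 4, with $g$ the smallest margin over the finitely many initial states. This $g$ is positive by Lemma 3.

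(b) Call a profile *uniformly priced* if all firms charge the same price in it. Let $S^=$ be the set of the $m^k$ states made up of such profiles. Let $\bar s\in S^=$ be the state in which all prices are $a_1$. The mean-field path from $\bar s$ stays in $S^=$ and does not depend on $n$. By Lemma 3 applied to $S^=$, it has a positive margin for generic parameters. Let $g$ be the smaller of this margin and $\theta_1-\theta_2$.

Except with probability $m^{1-n}$, the profile $x_{-1}$ is not uniformly priced. In that case, consider the $k$ states obtained from $s_0$ after $0,\dots,k-1$ periods in which all firms charge $a_1$. They lie outside $S^=$. They are distinct, because their last profile that is not uniformly priced is in a different position in each.

The mean-field path from $s_0$ therefore charges $a_1$ once in each of these states, and then follows the path from $\bar s$. Its margin is at least $g$. It visits only rows from a list of $m^k+k$ states, each of which is a function of $s_0$.

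Lemma 5 in Appendix B shows that, for a given firm and a given entry in these rows, an error above $g/4$ has limiting probability at most $C'e^{-c'n}$. There are $nm(m^k+k)$ such entries in all. A union bound and Lemma 4 give the result, with any sufficiently small $c>0$. ∎

Part (b) leaves the learning rule unchanged. The averaging that the mean-field assumption imposes is supplied by the large number of rivals. The result is asymptotic: for $k\ge1$, exploration must last long enough to visit states of probability $m^{-nk}$.

### 3.5 Play mode: punishments that deter

Lambin observes that rows left untouched after exploration prescribe $a_1$, so that a deviation appears to be punished. Lemma 1 also restricts play in all the other rows. This lets us check incentives against every possible deviation. Let $\hat r_i$ be the largest one-period profit a firm can earn when all its rivals charge $a_i$.

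**Proposition 2.** *Consider the mean-field path under $k$-period recall, $k\ge1$, from a state in $S^=$. Suppose that the firms settle on $a_I$, and freeze their matrices at least $k$ periods later. If*

$$\max_{i\le J}\hat r_i-r_I\le(\delta+\dots+\delta^k)(r_I-\hat r_1),\tag{8}$$

*then the frozen greedy strategies form a Nash equilibrium of the repeated game that starts at that date.*

*Proof.* A firm that conforms earns $r_I$ in every period. Its rivals always charge a common price, which is among $a_1,\dots,a_J$ by Lemma 1(a). They charge $a_1$ in every state outside $S^=$, since those rows are untouched.

Take any play in which one firm deviates, and divide time as follows. Whenever its price differs from that of its rivals in a period not already in a block, start a block made of that period and the next $k$.

In the first period of a block, the firm earns at most $\max_{i\le J}\hat r_i$. In the other $k$ periods the state lies outside $S^=$, so it earns at most $\hat r_1$. By (8), its discounted profit over the block is no more than it would get from $r_I$ in each period. Outside the blocks it matches its rivals and earns at most $r_I$. ∎

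With two prices and $k=1$, (8) is the familiar incentive condition for win-stay, lose-shift (see Bertrand et al., 2025). We do not claim subgame perfection.

## 4 Applications

### 4.1 Homogeneous goods

In the game of Section 2 we have $a_1=4$, $a_2=6$, $r_1=2$, $r_2=3$, $\theta_1=3$ and $\theta_2=\tfrac32(1+\delta)$. For $\delta>1/3$, it follows that $I=J=2$ and $L=\theta_2$. With $k=1$, condition (4) becomes $\delta>1/\sqrt3$.

Now let $1/3<\delta<1/\sqrt3$, so that $y_1>L$. Use one-period recall from $(4,4)$, with any $\alpha\in(0,1]$. The value of price 4 in that state falls toward $2<L$, so the firms eventually charge 6. By Lemma 1(b), they do so at every later visit.

Permanent alternation is worth $y_1$ from $(6,6)$ and $5-y_1$ from $(4,4)$. Let $z_0$ and $z_1$ be the amounts by which the values of $(4,4)$ and $(6,6)$, respectively, exceed their worth under alternation. Just before 6 is first charged, $z_1=3-y_1>0$ and $z_0+z_1=L-2>0$. One round of alternation gives

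$$z_0'=(1-\alpha)z_0+\alpha\delta z_1,\qquad z_1'=(1-\alpha)z_1+\alpha\delta z_0'.$$

Suppose that $z_1\ge0$ and $z_0+z_1\ge0$. Then $z_0'\ge-z_1$, so

$$z_0'+z_1'=(1-\alpha)(z_0+z_1)+\alpha\delta(z_1+z_0')\ge0.$$

Also $z_1'\ge0$. This is immediate if $z_0'\ge0$, and otherwise follows from the last display.

By induction, the value of price 4 in state $(6,6)$ never falls below $y_1>L$, and the firms alternate forever. This is the policy that Bertrand et al. (2025) call lose-shift. For $\delta>1/3$, the threshold in (4) is thus the exact boundary between cycling and settling in this game.

### 4.2 The environment of CCDP

The baseline of CCDP is a logit duopoly with 15 prices and $\delta=0.95$. As Lambin reports, $a_1\approx1.58$ and $a_I\approx1.74$. Evaluating the profit function gives the following rounded values.

| $r^-$ | $y_1$ | $y_9$ | $L$ | $(1-\delta)r^-+\delta r_I$ | $r_I$ |
|---|---|---|---|---|---|
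| 0.3039 | 0.3088 | 0.3126 | 0.3128 | 0.3134 | 0.3139 |

The mean-field path therefore settles on 1.74 under every memory of depth at most nine. This accounts for the agreement that Lambin finds numerically between stateless algorithms and one-period recall. Condition (3) fails, so a sufficiently long counter would prevent the firms from settling on that price.

In addition, $\hat r_1\approx0.270$ and $\max_{i\le J}\hat r_i\approx0.338$. Condition (8) thus holds already for $k=1$.

### 4.3 A large market

Let prices be 2 or 3, and let profit be $p(6-3p+2\bar p)$, where $\bar p$ is the average price. Raising one's price from 2 to 3 changes profit by at most $-3+4/n<0$. Price 3 is therefore strictly dominated.

Here $r_1=8$, $r_2=9$, $\tilde\pi(2)=10$ and $\tilde\pi(3)=6$. For $\delta>3/4$ we get $I=2$ and $L=r_I$, so (3) holds. Fix any recall length and generic parameters in this range. By Theorem 2(b), after long exploration, all firms settle on the dominated price with a probability that tends to one exponentially fast in $n$.

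## 5 Policy implications

Two implications follow within the symmetric two-phase model. First, taking price histories away from the algorithms does not reduce their long-run profit on the mean-field path. Stateless algorithms reach $r_I$, which no memory exceeds. This gives a formal counterpart to Lambin's numerical argument against that remedy.

Second, a test that finds punishments cannot establish that they caused the high price, even if it verifies that they deter every deviation. When (4) and (8) hold, the strategies of Proposition 2 are a Nash equilibrium of the repeated game. Yet stateless algorithms, which cannot punish, reach the same price.

## 6 Conclusion

We have determined exactly when the price selected by simultaneous experiments is independent of memory, and bounded the loss of profit when it is not. For generic parameters, these conclusions extend to firms that learn from realized profits, either with declining learning rates during exploration or in large markets.

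Several questions remain open. For a given memory that violates (4), we bound profit but do not in general identify the cycle, if there is one. For $k\ge2$, the sharpness of (4) is shown with counters rather than full recall. Our results do not cover asymmetric firms, gradually declining exploration, or a duopoly that learns from realized profits at a constant rate.

## APPENDIX

## A Sharpness at each depth

*Proof of Proposition 1.* Take two prices, with $r_1=r^-$ and $r_2=r_I$. The two off-diagonal profits are free, so we can set $\theta_2=L$ and make $\theta_1$ as large as we wish. Then $I=J=2$, and the game has the required values.

If state $k$ is never reached, the firms do not settle on $a_2$. Otherwise, consider the first visit to $k$. By Lemma 1(b), the firms charge $a_2$ in states $0,\dots,k-1$ from then on. As long as $Q(k,a_1)>L$, play repeats the round $k,0,1,\dots,k-1$.

Let $v_c\le r_I$ be the continuation profit of this cycle from state $c$, so that $v_k=y_k>L$. Let $z_c$ be the entry that the cycle uses in state $c$, minus $v_c$. A visit to $c$ replaces $z_c$ by

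$$(1-\alpha)z_c+\alpha\delta z_{c+1},$$

with indices modulo $k+1$. At the first visit to $k$, we have $z_k=\theta_1-y_k$ and, by Lemma 1(a), $z_c\ge L-r_I$ for $c<k$.

Under this recursion, each later $z_c$ is a linear combination of these starting values. The weights are nonnegative, sum to at most one, and do not depend on $\theta_1$. Since $\alpha<1$, the starting $z_k$ always has a positive weight in $z_k$. Since $\alpha\delta>0$, it has a positive weight in every $z_c$ after $k$ rounds.

For large $\theta_1$, it follows that $z_k\ge0$ throughout the first $k$ rounds, and that all $z_c$ are nonnegative at their end. The recursion preserves nonnegativity. Hence $Q(k,a_1)\ge y_k>L$ forever, and the cycle never ends.

With two prices, one-period recall coincides with the 1-counter along the mean-field path. This gives the last claim. ∎

## B Exploration in a large market

At a constant learning rate, Q-values do not converge. Moreover, the rows that matter are visited only just after extreme price profiles. We therefore trace each entry back through the updates that produced it.

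**Lemma 5.** *In the setting of Theorem 2(b), fix $\eta>0$. There are $C',c'>0$, independent of $n$, such that for every firm, every price $a_i$ and every state $s$ that is a function of $s_0$,*

$$\limsup_{T_1\to\infty}\Pr\big(|Q^0(s,a_i)-\theta_i|>2\eta\big)\le C'e^{-c'n}.$$

*Proof.* Let $B$ bound the absolute values of profits and initial entries. It then bounds all later entries and the $\theta_i$. Choose $D\ge1$ with $2B\rho^D\le\eta$.

Call a profile *typical* if its empirical distribution $\mu$ satisfies $|\pi(p,\mu)-\tilde\pi(p)|\le\eta$ for all $p$. By continuity, there is $\zeta>0$ such that a profile is typical whenever the share of each price is within $\zeta$ of $1/m$. By Hoeffding's inequality, a random profile is atypical with probability $\beta\le2me^{-2n\zeta^2}$.

Extend the independent profiles $x_t$ to all negative dates, and write $s_t=(x_{t-k},\dots,x_{t-1})$. This is the actual state for $-T_1+k\le t\le0$.

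*The tree of updates.* Fix the firm. A node with label $(t,s,a)$ stands for its entry $Q^t(s,a)$. A period $j<t$ is a *match* for this node if $s_j=s$ and the firm charges $a$ in period $j$. Let $t'$ be the latest match, which exists almost surely. The node has $m+1$ children, labeled $(t',s,a)$ and $(t',s_{t'+1},p)$ for $p\in\mathcal P$. These are the entries that appear on the right of (1) at date $t'$. Call the node *good* if $x_{t'}$ is typical.

Grow this tree from $(0,s,a_i)$ to depth $D$. It has at most $(m+1)^D$ internal nodes and does not depend on $T_1$. As $T_1\to\infty$, the probability that all its dates are at least $-T_1+k$ tends to one. On that event, it describes actual updates.

Measure the error of an entry by its distance from (2). If a node is good and its children have errors of at most $e$, then by (1) its own error is at most

$$(1-\alpha)e+\alpha(1-\delta)\eta+\alpha\delta e=\rho e+(1-\rho)\eta.$$

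Leaves have errors of at most $2B$. If all internal nodes are good, the error at the root is at most $\eta+2B\rho^D\le2\eta$.

*The probability that a node is not good.* Fix a position in the tree. By induction on depth, the event that its label is $(t,s,a)$ depends only on $x_{t-k},\dots,x_{-1}$. Condition on this event. The profiles before date $t-k$ remain independent and uniform.

A match at a date $j\in[t-k,t-1]$ requires $x_{j-k}$ to equal one specified profile. Since $j-k<t-k$, the probability of a match at any of these dates is at most $km^{-n}$.

Now take $j=t-k-1-h$ with $h\ge0$. A match at $j$ depends only on $x_{j-k},\dots,x_j$ and has probability $q=m^{-nk-1}$. A match at $j$ with $x_j$ atypical has probability at most $m^{-nk}\beta=qm\beta$.

For $j$ to be the latest match, there must also be no match at the dates $j+(k+1),\,j+2(k+1),\dots$ up to $t-k-1$. There are $\lfloor h/(k+1)\rfloor$ such dates. Matches at these dates and at $j$ depend on disjoint sets of profiles, so they are independent. The probability that the node is not good is therefore at most

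$$km^{-n}+\sum_{h\ge0}qm\beta\,(1-q)^{\lfloor h/(k+1)\rfloor}=km^{-n}+(k+1)m\beta.$$

Summing over the internal nodes bounds the upper limit in the lemma by

$$(m+1)^D\Big[km^{-n}+2(k+1)m^2e^{-2n\zeta^2}\Big].$$

Neither $D$ nor $\zeta$ depends on $n$, which proves the claim. ∎
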